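# Exact Limits of No-Regret Play with Partial Feedback and Regenerating Markov States

Claude

*Autonomous unpublished manuscript*

**Abstract**

Lomys, Magnolfi, and Roncoroni (2021) show that time-average play with asymptotic ε-regret approaches the Bayes correlated ε-equilibria of the stage game. That set is only an outer bound. We find the exact limit set for every finite game and every finite feedback structure that gives players an unbiased estimate of their own payoffs, including payoff-only feedback. The state may be hidden and may respond to actions. It follows a Markov chain with a regeneration property, for which positive transition probabilities suffice. The limit set consists of the ε-obedient points of a convex set that explicit $L$-period polytopes approximate within $O(\log L/L)$. Each of its points is the almost sure limit of algorithms that keep their regret guarantee against all opponents. The set is a polytope when feedback reveals past states and actions. Under payoff-only feedback it need not be semialgebraic. We use it to construct confidence regions for the game's primitives.

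**Keywords:** Empirical Games; Regret Minimization; Bayes Correlated Equilibrium; Imperfect Monitoring; Endogenous States; Partial Identification.

**JEL Classification:** C1; C5; C7; D8.

## 1 Introduction

A bound on regret can replace an equilibrium assumption when the data come from agents who are still learning. To use such a bound for estimation, a researcher must know which long-run outcomes it allows. Lomys, Magnolfi, and Roncoroni (2021, hereafter LMR) address this question for games with incomplete information and exogenous states. By their Theorem 1, play has asymptotic ε-regret (ε-AR) if and only if its empirical distribution approaches the set of Bayes correlated ε-equilibria (ε-BCE).

That theorem does not say which of these equilibria can occur. A Bayes correlated equilibrium relies on a mediator who sees the current state. A learning player sees only his own signal and the feedback from earlier periods. Under partial feedback, what he knows also depends on what has been played, because actions serve to experiment and to communicate. In addition, the theorem excludes states that respond to actions, an extension that LMR leave open.

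In this paper, we determine exactly which outcomes can occur. We consider any finite game and any finite feedback structure that includes an unbiased estimate of one's own payoff. The state follows a possibly action-dependent Markov chain that satisfies a regeneration condition. Theorem 1 constructs a convex set $E^*(\varepsilon)$ with three properties.

First, play has ε-AR if and only if its empirical distribution approaches $E^*(\varepsilon)$. With exogenous states, this set is contained in the ε-BCE set.

Second, no smaller closed set would do. Every nonempty closed connected subset of $E^*(\varepsilon)$ is, with probability one, the set of accumulation points of some profile of algorithms. These algorithms use only the given feedback, need no correlation device, and guarantee ε-AR against arbitrary opponents.

Third, the feasibility constraint that defines $E^*(\varepsilon)$ can be approximated by polytopes with an explicit error. This holds even though players' memories are unbounded and their information is never pooled.

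When feedback reveals past states and actions, $E^*(\varepsilon)$ is described by a finite linear system (Theorem 2). Under payoff-only feedback, it can have infinitely many vertices (Proposition 1). In that case no static solution concept defined by finitely many polynomial inequalities is exact.

The gain for estimation can be large. In our pricing illustration, ε-BCE with $\varepsilon=0$ bounds a demand parameter below by $0.05$. With the persistence of demand known and payoff-only feedback, the exact bound exceeds $1/3$.

Our main theorem assumes more about the law of exogenous states than LMR do, and Section 5.2 shows that the regeneration condition cannot simply be removed. For non-Markov exogenous processes, Theorem 4 refines LMR's bound. The refinement is exact when past states are observed and one-step forecasts have a limiting distribution.

### 1.1 Related Literature

We build on LMR, who use the equilibrium notion of Bergemann and Morris (2016). Lomys and Magnolfi (2024) develop inference from the coarse version of that notion and from regret rates.

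For i.i.d. independent private values, Hartline, Syrgkanis, and Tardos (2015) observe that learning leads to a smaller set, the coarse equilibria of the agent normal form. Fujii (2023) treats correlated i.i.d. types and finer regrets, and obtains convergence to agent-normal-form correlated equilibria (Forges, 1993) and to refinements of them. The i.i.d. case of our outer bound is due to these authors. Feedback does not affect the limit set in that case.

D'Andrea and Light (2026) give a convergence theorem and a converse for stochastic games with a publicly observed state. Their regret includes continuation values. We keep LMR's regret and allow hidden states and private signals, so neither result contains the other. We know of no earlier exact limit set for no-regret play with serially dependent hidden states and general feedback.

Several of our tools are borrowed. Following a script and falling back on a regret minimizer is the idea behind converses for complete-information games (Monnot and Piliouras, 2017; Crippa, Gur, and Light, 2022; Maiti, Liu, Jamieson, and Ratliff, 2026). Our fallback combines the procedure of Hart and Mas-Colell (2000, Theorem A) with importance weighting (Auer, Cesa-Bianchi, Freund, and Schapire, 2002; Cesa-Bianchi, Lugosi, and Stoltz, 2006). The splitting of the chain is from Athreya and Ney (1978) and Nummelin (1978).

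Finite-block approximations under a forgetting condition appear in Gallager (1968) and in Chatterjee, Lurie, Saona, and Ziliotto (2024). Theorem 2 adapts the state-action frequencies of Derman (1970), and Theorem 4 adapts Blackwell (1956). Connected sets of accumulation points are realized as in Sigmund (1974).

### 1.2 Road Map

Section 2 sets out the model. Section 3 characterizes the limit set, and Section 4 applies the characterization to estimation. Section 5 treats non-Markov states and discusses the assumptions. Section 6 concludes. All proofs are in Appendix A.

## 2 Model

### 2.1 Basic Setup

Players $i=1,\dots,I$ have finite action sets $A_i$ and finite signal sets $T_i$, with products $A$ and $T$. The state lies in a finite set $\Theta$, and signals are drawn from $\pi:\Theta\to\Delta(T)$. Payoffs are normalized so that $u_i:A\times\Theta\to[0,1]$. An *outcome* is $\omega=(a,t,\theta)\in\Omega:=A\times T\times\Theta$.

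A *feedback structure* consists of finite sets $Y_i$ and a kernel $\varphi:\Omega\to\Delta(\prod_iY_i)$. *Payoff feedback* is the case $y_i=u_i(a,\theta)$. *Full feedback* is the case $y_i=\omega$.

**Assumption 1.** *Play and information are as follows.*

1. *In period $n$, signals $t^n$ are drawn from $\pi(\cdot\mid\theta^n)$ and players choose $a^n$. Then $y^n$ is drawn from $\varphi(\cdot\mid\omega^n)$, and $\theta^{n+1}$ is drawn from a kernel $P(\cdot\mid\theta^n,a^n)$. Given the displayed arguments, each draw is independent of everything that precedes it.*
2. *Player $i$'s action is a function of his past signals, actions, and feedback, his current signal, and a random variable $\xi_i$. The profile $\xi$ is drawn before play. It may be correlated across players and with $\theta^1$.*
3. *For each $i$ there is a function $\hat u_i$ on $Y_i$ with $\sum_y\varphi(y\mid a,t,\theta)\hat u_i(y_i)=u_i(a,\theta)$ for all $(a,t,\theta)$.*

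The variable $\xi$ accommodates private randomization, correlation devices, and initial information. A *dynamic* is a law for $(\xi,\theta^1)$ together with the functions in part 2. States are *exogenous* if $P$ does not depend on $a$.

**Assumption 2 (Regeneration).** *There are $a^\circ\in A$, a distribution $\psi$ that is invariant for $P(\cdot\mid\cdot,a^\circ)$, and $\delta>0$ such that*
$$P(\theta'\mid\theta,a)\ge\delta\,\psi(\theta')\qquad\text{for all }\theta,\theta',a.$$

Assumption 2 holds whenever all transition probabilities are positive. States are i.i.d. when $\delta=1$, and they can be arbitrarily persistent when $\delta$ is small.

### 2.2 Econometric Problem

The primitives $(u,\pi,\varphi,P)$ are indexed by $\lambda\in\Lambda$, and the true value is $\lambda_0$. The researcher observes the empirical distribution $q^K\in\Delta(A)$ of the first $K$ action profiles and wants to bound $\lambda_0$.

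### 2.3 Illustration: Pricing with Censored Demand

One seller is enough to show the role of feedback. He has no cost and receives no signal. The price $1/2$ always sells, while the price $1$ sells only if $\theta=1$, where $\theta\in\{0,1\}$. Demand evolves according to
$$P(1\mid\theta)=\rho\theta+(1-\rho)\lambda,\qquad\rho,\lambda\in(0,1).$$
Assumption 2 holds with $\psi(1)=\lambda$ and $\delta=1-\rho$. Under payoff feedback, the seller learns the state only when he charges the high price. Models of this kind are studied by Rustichini and Wolinsky (1995) and Liu and Zhao (2010).

## 3 Asymptotic ε-Regret and Its Exact Limit Set

### 3.1 Regrets and Feasible Distributions

Let $Z^N\in\Delta(\Omega)$ be the empirical distribution of the first $N$ outcomes. We write $\|\cdot\|$ for the total variation norm (half the $\ell_1$ norm) and $d$ for the associated distance to a set. For $c=(i,t_i,a_i,a_i')$, define
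$$r_c(\nu):=\sum_{a_{-i},t_{-i},\theta}\big[u_i(a_i',a_{-i},\theta)-u_i(a_i,a_{-i},\theta)\big]\,\nu(a,t,\theta).$$
LMR's regret after $N$ periods is the positive part of $r_c(Z^N)$. Fix a vector $\varepsilon=(\varepsilon_c)\ge0$. A distribution $\nu$ is *ε-obedient* if $r(\nu)\le\varepsilon$.

**Definition 1 (ε-AR).** *Play has the ε-AR property if $\limsup_Nr_c(Z^N)\le\varepsilon_c$ for all $c$. An ε-AR algorithm for player $i$ is a strategy that uses only his own observations and private randomization and that satisfies his inequalities almost surely, however the states, the signals, and the opponents' actions are chosen. These choices may depend on the past, but not on his current random draw.*

With exogenous states, LMR's set $E(\varepsilon)$ consists of the ε-obedient distributions that are *consistent*, meaning that their marginal on $(t,\theta)$ is $\psi(\theta)\pi(t\mid\theta)$. We replace consistency with a condition that accounts for what players can know.

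An *$L$-period plan* $\sigma$ is a pure strategy profile for the first $L$ periods that makes no use of $\xi$. Let $z(\sigma)$ be the expectation of $Z^L$ under $\sigma$ when $\theta^1\sim\psi$. There are finitely many plans, so
$$F_L:=\operatorname{conv}\{z(\sigma):\sigma\text{ is an $L$-period plan}\}$$
is a polytope that can be computed from the primitives.

**Definition 2 (Feasible Set and Limit Set).**
$$F^*:=\bigcap_{L\ge1}\Big\{\nu\in\Delta(\Omega):d(\nu,F_L)\le\frac1{\delta L}\Big\},\qquad E^*(\varepsilon):=\{\nu\in F^*:r(\nu)\le\varepsilon\}.$$

Both sets are convex and compact.

### 3.2 Convergence and Its Converse

For $N\ge L$ and $\alpha\in(0,1)$, let
$$\beta_L:=\frac{2+\log L}{\delta L},\qquad\eta(N,L,\alpha):=\frac1{\delta L}+\frac LN+\sqrt{\frac{|\Omega|+\log(1/\alpha)}{2\lfloor N/L\rfloor}}.$$

**Theorem 1 (Exact Limit Set).** *Under Assumptions 1 and 2, the set $E^*(\varepsilon)$ is nonempty and the following statements hold.*

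1. *Under every dynamic, $d(Z^N,F^*)\to0$ almost surely. Hence play has the ε-AR property almost surely if and only if $d(Z^N,E^*(\varepsilon))\to0$ almost surely.*
2. *Let $C\subseteq E^*(\varepsilon)$ be nonempty, closed, and connected. There is a profile of ε-AR algorithms under which, from every initial state, the set of accumulation points of $(Z^N)$ is almost surely $C$. In particular, every point of $E^*(\varepsilon)$ is an almost sure limit.*
3. *The Hausdorff distance between $F_L$ and $F^*$ is at most $\beta_L$. Under every dynamic, $d(Z^N,F_L)\le\eta(N,L,\alpha)$ with probability at least $1-\alpha$.*

Since $\|Z^{N+1}-Z^N\|\to0$, a set of accumulation points is always closed and connected. Parts 1 and 2 therefore list all the possible sets of accumulation points. They also show that $F^*$ does not depend on the choice of $(a^\circ,\psi,\delta)$.

The proof compares the game with one that restarts every $L$ periods. Assumption 2 lets us imagine that, with probability $\delta$ each period, the state is redrawn from $\psi$. The players never see these redraws. Still, conditional on a redraw and on the whole past, their continuation strategies form an $L$-period plan, and this bounds what they can achieve. Conversely, they can bring the state close to $\psi$ without observing it, by playing $a^\circ$ for a few periods. The two comparisons differ by only $O(\log L)$ periods per block.

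We next describe $F^*$ in closed form when feedback is rich. Let $S:=\prod_iA_i^{T_i}$ be the set of pure strategy profiles of the stage game. For $p\in\Delta(\Theta)$ and $s\in S$, let
$$\kappa(p,s)(a,t,\theta):=p(\theta)\,\pi(t\mid\theta)\,\mathbb 1\{a=s(t)\},\qquad F(p):=\operatorname{conv}\{\kappa(p,s):s\in S\}.$$
Let $\bar F$ be the polytope of all $\nu\in\Delta(\Omega)$ for which some $\zeta\ge0$ satisfies
$$\sum_s\zeta(a,\theta,s)=\nu(a,\theta)\ \text{ for all }(a,\theta),\qquad\nu=\sum_{a,\theta,s}\zeta(a,\theta,s)\,\kappa\big(P(\cdot\mid\theta,a),s\big).\tag{1}$$
Here $\nu(a,\theta)$ is a marginal of $\nu$, and $\zeta(a,\theta,s)$ is the frequency with which $s$ is used right after $(a,\theta)$.

**Theorem 2 (Closed Forms).** *Under Assumptions 1 and 2, the following statements hold.*

1. *For every feedback structure, $F^*\subseteq\bar F$. If states are exogenous, then $E^*(\varepsilon)\subseteq E(\varepsilon)$.*
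2. *If each player's feedback reveals $(a,\theta)$, then $F^*=\bar F$. With exogenous states, it suffices that it reveal $\theta$.*
3. *If states are i.i.d., then $F^*=F(\psi)$ for every feedback structure.*

Part 2 covers payoff feedback whenever every $u_i$ is one-to-one. A researcher who does not know the feedback structure should use $\bar F$, which is valid for all structures and exact for some.

### 3.3 Illustration: Pricing with Censored Demand

In the model of Section 2.3, a consistent distribution is described by two numbers. These are the frequency $q$ of the high price and the frequency $w$ of sales at that price. For $\varepsilon=0$ and $\lambda\le1/2$, obedience is equivalent to $w\ge q/2$. Define
$$\chi:=(1-\rho)(1-\lambda),\qquad v_k:=\frac{\lambda(1-\rho^k)}{\chi},\qquad V_k:=\Big(\frac{1+v_k}{k+v_k},\ \frac{v_k}{k+v_k}\Big).$$

**Proposition 1.** *Under payoff feedback, the upper boundary of $F^*$ in the $(q,w)$ plane is the polygonal line through $V_1=(1,\lambda),V_2,V_3,\dots$, together with its limit $(0,0)$. Every $V_k$ with $k\ge2$ is a vertex. If $\lambda=1/2$, then $E^*(0)$ is not semialgebraic.*

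The limit in Definition 2 therefore cannot, in general, be replaced by a finite system of polynomial inequalities.

To see the effect on identification, let $\rho=1/2$ and $\varepsilon=0$. Suppose the high price has long-run frequency $q=2/(k+1)$ for an integer $k\ge2$. The table gives the smallest compatible $\lambda$, as derived in Appendix A.5.

| Restriction | Smallest compatible $\lambda$ | At $q=0.1$ |
|---|---|---|
| LMR's set $E(0)$ | $q/2$ | $0.050$ |
| $E^*(0)$, full feedback | $q/(1+q)$ | $0.091$ |
| $E^*(0)$, payoff feedback | $1/(3-2^{1-k})$ | $0.333$ |

As $q\to0$, the first two bounds vanish, while the third stays above $1/3$. A seller who sees only his profits must pay for failed trials to find the periods of high demand. When such periods are rare, these trials create regret.

## 4 Econometrics

Let $Q^*(\lambda;\varepsilon)$ be the set of action marginals of $E^*(\varepsilon)$ under $\lambda$.

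**Definition 3 (Set Estimator).** *The set $\hat\Lambda^K(L,\alpha,\varepsilon')$ consists of all $\lambda$ for which some $z\in\Delta(\Omega)$ with action marginal $q^K$ satisfies*
$$r(z;\lambda)\le\varepsilon'\qquad\text{and}\qquad d\big(z,F_L(\lambda)\big)\le\eta(K,L,\alpha).$$

For each $\lambda$, membership is a linear feasibility problem.

**Theorem 3 (Coverage and Sharpness).** *Let Assumptions 1 and 2 hold for every $\lambda\in\Lambda$, with a common $\delta$. Write $\hat\Lambda^K:=\hat\Lambda^K(\lceil K^{1/3}\rceil,K^{-2},\varepsilon')$.*

1. *If $r(Z^K;\lambda_0)\le\varepsilon'$ with probability at least $1-\alpha'$, then $\lambda_0\in\hat\Lambda^K(L,\alpha,\varepsilon')$ with probability at least $1-\alpha-\alpha'$.*
2. *Suppose play has the ε-AR property almost surely and $\varepsilon'$ exceeds $\varepsilon$ in every coordinate. Then, almost surely, $\lambda_0\in\hat\Lambda^K$ for all large $K$.*
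3. *If $q^K\to q$ and $\lambda\in\hat\Lambda^K$ infinitely often, then $q\in Q^*(\lambda;\varepsilon')$. Conversely, if $q\in Q^*(\lambda;\varepsilon)$, then under $\lambda$ some profile of ε-AR algorithms generates $q^K\to q$ almost surely.*

By compactness, $Q^*(\lambda;\varepsilon')$ decreases to $Q^*(\lambda;\varepsilon)$ as $\varepsilon'\downarrow\varepsilon$. Thus, when action frequencies converge, the estimator eventually discards every parameter that their limit can rule out, up to the slack $\varepsilon'-\varepsilon$.

## 5 Additional Results and Discussion

### 5.1 Non-Markov Exogenous States

We now drop Assumption 2 and replace $P$ with an arbitrary exogenous process. That is, given $\xi$ and everything before period $n$, the state $\theta^n$ is distributed according to the forecast
$$p^n:=\mathbb P(\theta^n=\cdot\mid\theta^1,\dots,\theta^{n-1}).$$
Let $h(p,b):=\max_s\langle b,\kappa(p,s)\rangle$. For a probability measure $\mu$ on forecasts, let $F(\mu)$ be the compact convex set with support function $h_\mu(b):=\int h(p,b)\,\mu(dp)$.

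**Theorem 4 (General Exogenous States).**

1. *For every feedback structure and every dynamic, $d\big(Z^N,\frac1N\sum_{n\le N}F(p^n)\big)\to0$ almost surely.*
2. *Suppose the empirical distribution of $(p^n)$ converges weakly, almost surely, to a nonrandom $\mu$. Then play has the ε-AR property almost surely if and only if $Z^N$ almost surely approaches*
$$E_\mu(\varepsilon):=\{\nu\in F(\mu):r(\nu)\le\varepsilon\}.$$
*This set is contained in LMR's set for the prior $\int p\,\mu(dp)$.*
3. *If, in addition, feedback reveals the state to every player, then each point of $E_\mu(\varepsilon)$ is the almost sure limit of a dynamic with the ε-AR property.*

The hypothesis of part 2 holds for every irreducible Markov chain, periodic or not. It also holds for every stationary ergodic process, by martingale convergence of the forecasts and the ergodic theorem of Breiman (1957). Part 3 asserts ε-AR along the constructed play only, and not against arbitrary opponents.

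### 5.2 Scope of the Results

Irreducibility and aperiodicity cannot replace Assumption 2 in Theorem 1. Let $\theta=(\ell,f)\in\{0,1\}^2$, where the $f^n$ are independent fair coins and $\ell^{n+1}=\ell^n+f^{n+1}$ modulo 2. All two-step transition probabilities are positive. A single player with a constant payoff and payoff feedback observes $f^n$ and guesses $\ell^n$. From the stationary distribution, every plan is right with probability $1/2$. Yet the guess $f^2+\dots+f^n$ modulo 2 is either always right or always wrong. So $Z^N$ stays at distance at least $1/2$ from every $F_L$.

Three further limitations remain.

- The regret notion holds the realized states fixed, so with endogenous states it describes myopic learners.
- We use the signals as specified, whereas LMR's bound remains valid when players have additional information about the current state.
- The number of plans can be doubly exponential in $L$, and we make no claim of efficient computation. Optimizing over such plans is a decentralized control problem, and these are hard in general (Bernstein, Givan, Immerman, and Zilberstein, 2002).

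## 6 Conclusion

Bounded regret restricts long-run play through obedience, and limited information restricts it through feasibility. For regenerating Markov states, we have identified the second restriction exactly, under general feedback and with states that may respond to actions. Two problems remain open: the exact limit set under partial feedback without regeneration, and the corresponding theory for forward-looking regret with hidden states.

## A Proofs

Throughout, $\mathbb 1_\omega$ is the point mass at $\omega$. We let $\mathcal G_n$ be generated by $\xi$ and by all outcomes and feedback through period $n$.

### A.1 Two Lemmas

**Lemma 1.** *Under every dynamic and for all $n\ge0$ and $L\ge1$, almost surely*
$$d\Big(\mathbb E\Big[\frac1L\sum_{k=n+1}^{n+L}\mathbb 1_{\omega^k}\,\Big|\,\mathcal G_n\Big],\ F_L\Big)\le\frac1{\delta L}.$$

*Proof.* Write $P=\delta\psi+(1-\delta)\tilde P$ for a kernel $\tilde P$. For each $k\ge2$, toss a coin $\iota^k$ that is independent of everything earlier and equals 1 with probability $\delta$. Draw $\theta^k$ from $\psi$ if $\iota^k=1$, and from $\tilde P(\cdot\mid\theta^{k-1},a^{k-1})$ otherwise. The law of play is unchanged.

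Let $\tau$ be the first $k\ge\max\{n+1,2\}$ with $\iota^k=1$. Then $\mathbb E[\tau-n-1\mid\mathcal G_n]\le1/\delta$.

Condition on $\{\tau=k\}$, on $\mathcal G_{k-1}$, and on the earlier coins. This fixes $\xi$ and all private histories before period $k$. Each player's actions in periods $k,\dots,k+L-1$ are then functions of his own observations from period $k$ onward, so they form an $L$-period plan $\sigma$. The state $\theta^k$ has law $\psi$. Later transitions follow $P$, because we have not conditioned on later coins. The expected empirical distribution of these $L$ periods is therefore $z(\sigma)$.

By convexity, $\mathbb E\big[\frac1L\sum_{k=\tau}^{\tau+L-1}\mathbb 1_{\omega^k}\mid\mathcal G_n\big]\in F_L$. The empirical distributions of the windows starting at $n+1$ and at $\tau$ differ by at most $(\tau-n-1)/L$. Taking conditional expectations proves the lemma. ∎

For an $L$-period plan $\sigma$, a *$\sigma$-cycle* consists of $g:=\lceil(\log L)/\delta\rceil$ periods of $a^\circ$ followed by $L$ periods of $\sigma$. In running $\sigma$, the players ignore all earlier observations.

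**Lemma 2.** *Given any history before a $\sigma$-cycle, the expected empirical distribution of the cycle is within $\beta_L$ of $z(\sigma)$.*

*Proof.* By Assumption 2, each transition under $a^\circ$ multiplies the distance between the law of the state and $\psi$ by at most $1-\delta$. When $\sigma$ starts, this distance is at most $(1-\delta)^g\le1/L$. The expected empirical distribution of the last $L$ periods is thus within $1/L$ of $z(\sigma)$. The first $g$ periods have weight at most $g/L$. Finally, $(1+g)/L\le\beta_L$. ∎

### A.2 Proof of Theorem 1, Parts 1 and 3

**The probability bound.** Split the first $BL$ periods into $B=\lfloor N/L\rfloor$ blocks of length $L$. Let $\bar z$ be the average, over blocks, of the conditional expectations in Lemma 1. By convexity, $d(\bar z,F_L)\le1/(\delta L)$.

For $W\subseteq\Omega$, the frequency of $W$ in a block lies in $[0,1]$. The Azuma–Hoeffding inequality gives
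$$\mathbb P\big(Z^{BL}(W)-\bar z(W)\ge x\big)\le e^{-2Bx^2}.$$
A union bound over the $2^{|\Omega|}$ sets $W$, together with $\|Z^N-Z^{BL}\|\le L/N$, yields $d(Z^N,F_L)\le\eta(N,L,\alpha)$ with probability at least $1-\alpha$.

**Part 1.** Take $\alpha=N^{-2}$ and apply the Borel–Cantelli lemma. Almost surely, $\limsup_Nd(Z^N,F_L)\le1/(\delta L)$ for every $L$. All accumulation points of $(Z^N)$ then lie in $F^*$, and compactness gives $d(Z^N,F^*)\to0$. Since $r$ is continuous, ε-AR holds exactly when all accumulation points are ε-obedient. This proves the equivalence.

**The Hausdorff bound.** By definition, every point of $F^*$ is within $1/(\delta L)\le\beta_L$ of $F_L$. For the other direction, fix a plan $\sigma$ and repeat the $\sigma$-cycle forever. By Lemma 2 and the strong law for bounded martingale differences, the accumulation points of $(Z^N)$ are almost surely within $\beta_L$ of $z(\sigma)$. By part 1, they lie in $F^*$. Thus $d(z(\sigma),F^*)\le\beta_L$, and convexity of $F^*$ extends the bound to all of $F_L$. ∎

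### A.3 Proof of Theorem 1, Part 2

*Phase $j$* consists of the periods $2^j\le n<2^{j+1}$. Play in phases 0 and 1 is arbitrary. Constants in $O(\cdot)$ depend only on the primitives. In this proof, a history includes only those private random draws that have already been made.

We use the following consequence of the maximal Azuma–Hoeffding inequality.

**(M)** A martingale that starts at zero and has at most $2^j$ increments, each of size $O(j^2)$, stays within $2^{3j/4}$ of zero outside an event whose probability is summable in $j$.

**Step 1: The script.** Since $C$ is compact and connected, for every $m$ any two of its points are joined by a finite $1/m$-dense chain in $C$ with steps at most $1/m$. Concatenating such chains gives points $\nu_j\in C$ with $\|\nu_{j+1}-\nu_j\|\to0$ whose set of accumulation points is $C$.

Choose $\nu_j'\in F_j$ within $1/(\delta j)$ of $\nu_j$. By Carathéodory's theorem, $\nu_j'=\sum_{l=1}^Dw_l\,z(\sigma_l)$ for some $j$-period plans $\sigma_l$ and convex weights $w_l$, with $D\le|\Omega|$.

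The *script* for phase $j$ is a sequence of $\sigma_l$-cycles, cut off at the end of the phase. Cycle $b$ uses an index $l$ that maximizes $bw_l$ minus the number of earlier uses of $l$. After each cycle these deficits exceed $-1$ and sum to zero. Hence, among the first $b$ cycles, each $\sigma_l$ is used within $|\Omega|$ of $bw_l$ times.

**Step 2: The algorithm of player $i$.** In each period of phase $j$, after seeing his signal, the player has an intended mixed action $x^n$. With probability $\gamma_j:=j^{-2}$ he *explores* by playing a uniformly drawn action. Otherwise he draws from $x^n$. For each action $a_i$ and each $c=(i,t_i,a_i,a_i')$, he computes
$$\hat v^n(a_i):=\frac{|A_i|}{\gamma_j}\,\hat u_i(y_i^n)\,\mathbb 1\{\text{he explores and plays }a_i\},$$
$$X_c^n:=\mathbb 1\{t_i^n=t_i\}\,x^n(a_i)\,\big[\hat v^n(a_i')-\hat v^n(a_i)\big].$$
These quantities are $O(j^2)$. Let $\hat S_c(M)$ be the sum of $X_c^n$ over the first $M$ periods of the phase.

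The player begins each phase in *script mode*, where $x^n$ is the point mass on the action that the script prescribes. Suppose that, for some $M$ and one of his indices $c$,
$$\hat S_c(M)>M\varepsilon_c+2^jj^{-1/2}.\tag{2}$$
He then moves to *fallback mode* for the rest of the phase.

In fallback mode with current signal $t_i$, let $\Gamma(a_i,a_i')$ be the sum of $X^n_{(i,t_i,a_i,a_i')}$ over the earlier fallback periods of the phase. Let $\Gamma^+$ be its positive part. The player takes $x^n$ to be an invariant distribution of the continuous-time chain with rates $\Gamma^+$:
$$\sum_{a_i}x^n(a_i)\,\Gamma^+(a_i,a_i')=x^n(a_i')\sum_{a_i}\Gamma^+(a_i',a_i)\qquad\text{for all }a_i'.\tag{3}$$

**Step 3: This is an ε-AR algorithm.** Let $S_c(M)$ be the true cumulative regret over the first $M$ periods of the phase, that is, the sum of $r_c(\mathbb 1_{\omega^n})$.

Condition on the past and on $(\theta^n,t^n,a_{-i}^n)$. By part 3 of Assumption 1, $\hat v^n(a_i)$ has mean $u_i(a_i,a_{-i}^n,\theta^n)$. The player chooses $a_i$ with a probability within $\gamma_j$ of $x^n(a_i)$. So the conditional mean of $X_c^n-r_c(\mathbb 1_{\omega^n})$ is at most $\gamma_j$ in absolute value. By (M), outside events of summable probability,
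$$\max_{M\le2^j}\big|\hat S_c(M)-S_c(M)\big|\le2^j\gamma_j+2^{3j/4}.\tag{4}$$

By the switching rule (2), the script periods contribute at most $M\varepsilon_c+2^jj^{-1/2}+O(j^2)$ to $\hat S_c(M)$.

In a fallback period, (3) makes the increment $X$ of the matrix $\Gamma$ orthogonal to $\Gamma^+$. In the Euclidean norm,
$$|(\Gamma+X)^+|^2\le|\Gamma^++X|^2=|\Gamma^+|^2+O(j^4).$$
The fallback periods therefore contribute at most $O(j^22^{j/2})$ to $\hat S_c(M)$.

By (4) and the Borel–Cantelli lemma, almost surely $S_c(M)\le M\varepsilon_c+o(2^j)$, uniformly in $M$. Summing over phases gives $\limsup_Nr_c(Z^N)\le\varepsilon_c$.

This step uses no property of the states, the signals, the opponents, or the script. In particular, ε-AR algorithms always exist, so $E^*(\varepsilon)$ is nonempty by part 1.

**Step 4: Players eventually stop switching.** Let all players use these algorithms, and fix any history before phase $j$. Consider the *auxiliary play* of phase $j$, in which players explore as above but never leave script mode. Couple it with actual play so that the two agree until the first switch.

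A cycle has length $O(j)$, so someone explores during it with probability $O(1/j)$. By Lemma 2, given the history before a $\sigma_l$-cycle, its expected empirical distribution is within $O(\log j/j)$ of $z(\sigma_l)$.

Apply (M) to the outcome counts of successive cycles, centered at their conditional means. Then use the counting bound of Step 1 and $\|\nu_j'-\nu_j\|\le1/(\delta j)$. Outside events of summable probability, the auxiliary play satisfies
$$\max_{M\le2^j}\Big\|\sum_{n=2^j}^{2^j+M-1}\mathbb 1_{\omega^n}-M\nu_j\Big\|=O\Big(\frac{2^j\log j}{j}\Big).\tag{5}$$

The derivation of (4) did not use the switching rule, so (4) also holds for the auxiliary play. Since $r(\nu_j)\le\varepsilon$, (4) and (5) give
$$\hat S_c(M)\le M\varepsilon_c+O(2^j\log j/j)\qquad\text{for all }c\text{ and }M.$$
For large $j$, this rules out (2), and actual play coincides with the auxiliary play throughout the phase. By the Borel–Cantelli lemma, actual play almost surely satisfies (5) for all large $j$.

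**Step 5: Accumulation points.** Let $N$ lie in phase $j$. By (5), $Z^N$ is within $o(1)$ of an average of the points $\nu_{j-k}$, $k\ge0$, in which $\nu_{j-k}$ has weight at most $2^{-k}$. For each fixed $k$, $\|\nu_{j-k}-\nu_j\|\to0$. Hence $\|Z^N-\nu_j\|\to0$, and the set of accumulation points of $(Z^N)$ is $C$. ∎

### A.4 Proof of Theorem 2

**Part 1.** Fix an $L$-period plan $\sigma$. The history before period $n$ determines the profile $s^n\in S$ that maps current signals to actions. Define
$$\zeta(a,\theta,s):=\frac1L\sum_{n=2}^L\mathbb P\big(a^{n-1}=a,\ \theta^{n-1}=\theta,\ s^n=s\big).$$
Given that history, $\omega^n$ has law $\kappa(P(\cdot\mid\theta^{n-1},a^{n-1}),s^n)$. So $(z(\sigma),\zeta)$ satisfies (1) with an error of at most $1/L$ in each coordinate. By linearity, every point of $F_L$ has such a $\zeta$. Approximating $\nu\in F^*$ by points of $F_L$ and passing to a convergent subsequence gives $\nu\in\bar F$.

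With exogenous states, (1) implies that the state marginal of $\nu$ is invariant for $P$. By Assumption 2 it equals $\psi$. The second equation in (1) then makes $\nu$ consistent.

**Parts 2 and 3.** Let $(\nu,\zeta)$ satisfy (1). Give all players the same $\xi$, consisting of a pair $(a^0,\theta^0)$ drawn from the marginal of $\nu$ and a sequence of independent uniform variables. Draw $\theta^1$ from $P(\cdot\mid\theta^0,a^0)$.

In period $n$, the players use the $n$th uniform variable to select a common $s^n$ with probability proportional to $\zeta(a^{n-1},\theta^{n-1},s^n)$. They then play $s^n(t^n)$. This is a dynamic if feedback reveals $(a,\theta)$.

By (1) and induction, every $\omega^n$ has law $\nu$, so $\mathbb EZ^N=\nu$. Convexity and part 1 of Theorem 1 give
$$d(\nu,F^*)\le\mathbb E\,d(Z^N,F^*)\to0.$$

If states are exogenous, sum $\zeta$ over $a$. The same construction then requires only $\theta^{n-1}$. If states are i.i.d., sum $\zeta$ over $(a,\theta)$. The construction then requires no feedback, and (1) reduces to $\nu\in F(\psi)$. ∎

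### A.5 Proof of Proposition 1 and of the Bounds in Section 3.3

Call a period with the high price a *trial*, and call a trial a *success* if it sells. Under payoff feedback, a plan depends only on the results of earlier trials.

If the previous trial failed $j$ periods ago, the current one succeeds with conditional probability $\lambda(1-\rho^j)=\chi v_j$. If the previous trial succeeded, this probability is at most $\lambda+(1-\lambda)\rho=1-\chi$.

**Upper bound.** Fix an $L$-period plan, and let $N_s$ and $N_f$ be the numbers of successes and failures. Let $j_1,\dots,j_H$ be the waiting times from a failure to the next trial. Then $H\le N_f$. Also $\sum_hj_h\le L-N_s$, because the periods from a failure up to, but excluding, the next trial contain no success. Counting the first trial separately,
$$\mathbb EN_s\le1+(1-\chi)\,\mathbb EN_s+\chi\,\mathbb E\sum_hv_{j_h}.$$

The sequence $(v_j)_{j\ge0}$ is increasing and strictly concave, with $v_0=0$. For $k\ge1$, let $\Delta_k:=v_{k+1}-v_k>0$ and $B_k:=v_k-k\Delta_k\ge0$. Then $v_j\le B_k+\Delta_kj$, with equality exactly for $j\in\{k,k+1\}$. Therefore
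$$\mathbb EN_s\le\chi^{-1}+B_k\,\mathbb EN_f+\Delta_k(L-\mathbb EN_s).$$
Dividing by $L$ and letting $L\to\infty$ shows that every point of $F^*$ satisfies
$$w\le B_k(q-w)+\Delta_k(1-w).\tag{6}$$
For a given $q$, this is an upper bound on $w$.

**Attainment.** Consider the rule that tries again immediately after a success and $k$ periods after a failure. From one failure to the next, there are on average $v_k$ successes, $1+v_k$ trials, and $k+v_k$ periods. By the renewal-reward theorem, the frequencies converge almost surely to $V_k$. So $V_k\in F^*$ by part 1 of Theorem 1.

At $V_j$ we have $w/(q-w)=v_j$ and $(1-w)/(q-w)=j$. Hence (6) is tight at $V_j$ exactly when $j\in\{k,k+1\}$. Each segment $[V_k,V_{k+1}]$ thus lies on the upper boundary, and consecutive segments lie on different lines. Since $V_k\to(0,0)$, the segments cover all $q\in(0,1]$. This proves the first two claims.

If $\lambda=1/2$, then $v_k\ge v_1=1$, so all these segments are obedient. The set $E^*(0)$ therefore has infinitely many isolated extreme points. The extreme points of a semialgebraic set form a semialgebraic set, which has finitely many connected components. So $E^*(0)$ is not semialgebraic.

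**The table.** Let $\rho=1/2$, and recall that obedience requires $w\ge q/2$.

- Consistency allows $w$ up to $\min\{q,\lambda\}$. The smallest compatible $\lambda$ is $q/2$.
- Under full feedback, (1) allows $w$ up to $\frac12\min\{q,\lambda\}+\frac12\lambda q$. The smallest compatible $\lambda$ is $q/(1+q)$.
- Under payoff feedback, $(q,q/2)$ must satisfy (6). For $q=2/(k+1)$ this reads $v_k\ge1$, that is, $\lambda\ge1/(3-2^{1-k})$. At equality, $V_k=(q,q/2)$, so the bound is attained. ∎

### A.6 Proof of Theorem 3

For part 1, take $z=Z^K$ in Definition 3 and apply part 3 of Theorem 1.

For part 2, ε-AR implies $r(Z^K;\lambda_0)\le\varepsilon'$ for all large $K$. The distance constraint also holds for all large $K$, by the Borel–Cantelli lemma.

For part 3, take the distributions $z$ from Definition 3 along the relevant subsequence. By part 3 of Theorem 1, their distance to $F^*(\lambda)$ tends to zero. Any accumulation point is therefore feasible, is $\varepsilon'$-obedient, and has action marginal $q$. The converse is part 2 of Theorem 1 with $C$ a singleton. ∎

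### A.7 Proof of Theorem 4

**Parts 1 and 2.** The profile $s^n$ that maps current signals to actions is $\mathcal G_{n-1}$-measurable, and $\mathbb E[\mathbb 1_{\omega^n}\mid\mathcal G_{n-1}]=\kappa(p^n,s^n)$. The martingale strong law gives
$$Z^N-\frac1N\sum_{n\le N}\kappa(p^n,s^n)\to0\qquad\text{almost surely},\tag{7}$$
which proves part 1.

Let $|\cdot|$ be the Euclidean norm. The function $h(p,b)$ is continuous in $p$, and it is positively homogeneous and 1-Lipschitz in $b$. Weak convergence of the forecasts therefore implies that, almost surely,
$$e_N:=\max_{M\le N}\ \sup_{|b|\le1}\Big|\sum_{n\le M}\big(h_\mu(b)-h(p^n,b)\big)\Big|=o(N).\tag{8}$$
Thus $\frac1N\sum_{n\le N}F(p^n)\to F(\mu)$ in Hausdorff distance. The equivalence follows as in Appendix A.2.

If $b$ depends only on $(t,\theta)$, then $h(p,b)$ is linear in $p$ and in $b$. Applying this to $b$ and $-b$ shows that every point of $F(\mu)$ is consistent for the prior $\int p\,\mu(dp)$.

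**Part 3.** Fix $\nu\in E_\mu(\varepsilon)$ and let $D_n:=n\nu-\sum_{k\le n}\kappa(p^k,s^k)$. Let $s^n$ be the first maximizer of $\langle D_{n-1},\kappa(p^n,s)\rangle$ in a fixed ordering of $S$. Every player can compute it from past states. Since $\langle b,\nu\rangle\le h_\mu(b)$ for all $b$,
$$|D_n|^2\le|D_{n-1}|^2+2\big[h_\mu(D_{n-1})-h(p^n,D_{n-1})\big]+2.$$

Split $\{1,\dots,N\}$ into $J$ intervals of length at most $\lceil N/J\rceil$. Within each interval, replace $D_{n-1}$ by its initial value in that interval. Because $|D_n-D_{n-1}|\le\sqrt2$, each bracket changes by at most $2\sqrt2\lceil N/J\rceil$. By (8), the modified brackets sum to at most $2\sqrt2Ne_N$ over each interval. Hence
$$\limsup_N\frac{|D_N|^2}{N^2}\le\frac{4\sqrt2}{J}\qquad\text{for every }J.$$
Together with (7), this gives $Z^N\to\nu$ almost surely. The ε-AR property follows from $r(\nu)\le\varepsilon$. ∎
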